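# The typical number of equilibria in non-reciprocal Gaussian systems: an upper bound and a criterion for exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the equilibria of $N\gg1$ equations with uniform linear relaxation and a stationary isotropic Gaussian force, in the phase where the mean count is exponentially large. The gradient and divergence-free parts of the force have proportional smooth covariances, and the reciprocity satisfies $0<\tau<1$. Lacroix-A-Chez-Toine, Le Doussal and Ros predicted the quenched complexity of this model under a replica-symmetric ansatz. We prove that their formula is always an upper bound. In particular, a typical system has no stable equilibrium in the parameter window that they left undecided. We prove that the formula, when positive, is exact if an explicit function of one variable is non-positive. For the Gaussian covariance this establishes the total complexity at every $\tau$ and every disorder strength in that phase, as well as the threshold for equilibria with a vanishing fraction of unstable directions. Finally, we exhibit a covariance that passes the replicon stability test and for which the formula is false.

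---

Large systems with random interactions can have exponentially many equilibria. A minimal setting for this phenomenon is the nonlinear version of May's model [2] introduced by Fyodorov and Khoruzhenko [3]. Its mean number of equilibria is known, also at a prescribed instability index [3,4]. A mean of this size can be carried by rare samples, and finding the typical number was posed as an open problem in [4].

Reference [1] proposes an answer by the replica method. That computation continues moments analytically to order zero and assumes replica symmetry. The assumption is tested there against continuous symmetry breaking only, and a discontinuous breaking is left open. Rigorous results on typical counts have relied on the second moment method, for gradient [5] and non-gradient [6] systems on the sphere. That method identifies the typical count when it agrees with the mean.

Here we treat a regime where the two differ. We prove the upper bound in the prediction of [1] without any ansatz, give a sufficient condition for equality, and show that some condition beyond local stability is needed.

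## Equilibria and quenched complexity

Consider
$$\dot x=f(x)=-x+F(x),\qquad x\in\mathbb R^N .$$
The index of an equilibrium is the number of eigenvalues of $J(x)=\nabla f(x)$ with positive real part. Let $\mathcal N_{\rm tot}$ count all equilibria. Let $\mathcal N(\kappa,\delta)$ count those whose index divided by $N$ is within $\delta$ of $\kappa$. The quenched complexity is the typical exponential growth rate of these counts. We write "w.h.p." for "with probability tending to one as $N\to\infty$".

## Model assumptions and earlier results

The force is $F_i=-\partial_iV+N^{-1/2}\sum_j\partial_jA_{ij}$. The fields $V$ and $A$ are independent, centred and Gaussian. With $t=|x-y|^2/2N$,
$$\mathbb E V(x)V(y)=\tau NU(t),\qquad \mathbb E A_{ij}(x)A_{kl}(y)=(1-\tau)NU(t)(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}),$$
where $U(t)=\gamma\,\Gamma(2t)/4\Gamma''(0)$. This is the model in the main text of [1], after rescaling space and time.

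**Standing assumptions.** We take $0<\tau<1$ and $\gamma>1$. The function $\Gamma$ is the Laplace transform of a non-zero measure on $(0,\infty)$ with finite moments of all orders.

Put $g=U'-U'(0)$ and $r=\tau g'$. The function $g$ is strictly concave and $g'(0)=\gamma$. Let $\Delta$ be the positive solution of $g(\Delta)=\Delta$, and let $v=g'(\Delta)/\gamma$, so that $\gamma v<1$. Define $z=z(\kappa)\in[-1,1]$ by $\pi\kappa=\arccos z-z\sqrt{1-z^2}$.

The mean counts have rates [3,4]
$$\Sigma_{\rm tot}=\tfrac12\big(\gamma^{-1}-1+\ln\gamma\big),\qquad \Sigma(\kappa)=\Sigma_{\rm tot}-\frac{1+\tau}{2\gamma\tau}(\sqrt\gamma\, z-1)^2 .$$
The prediction of [1] for the typical rate is
$$\hat\Xi(\kappa)=\Sigma(\kappa)-\tfrac12\tau\gamma v(1-v)X^2,\qquad X=X_\kappa=\frac{1+\tau\gamma-\sqrt\gamma(1+\tau)z}{\tau\gamma(1-v)} .$$
Its maximum is attained at the index $\kappa_q$ for which $X=(\gamma-1)/(\gamma+r(\Delta))$, and equals
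$$\Xi_{\rm tot}=\Sigma_{\rm tot}-\frac{\tau v(\gamma-1)^2}{2\gamma(1+\tau v)}>0 .$$
The rate $\hat\Xi(0)$ is negative below a line $\tau_q(\gamma)$, which lies above the line $\tau_a(\gamma)$ on which $\Sigma(0)$ vanishes. Whether stable equilibria exist between the two lines is left undecided in [1].

## The typical number of equilibria

For $0\le t\le\Delta$ put $k=g(t)/t$, with $k=\gamma$ at $t=0$, and define
$$W_\kappa(t)=k-1-\ln k+X^2\Big[r(t)-r(\Delta)+\frac{r'(\Delta)\,(g(t)-t)}{1-g'(\Delta)}\Big]-\frac{\big[k-1+X(r(t)-r(\Delta))\big]^2}{k+r(t)}. \tag{1}$$
Substitution gives $W_\kappa(0)=-2\hat\Xi(\kappa)$. The function has a double zero at $\Delta$, and $\frac12W_\kappa''(\Delta)$ is the replicon eigenvalue of [1].

**Theorem 1.** *Under the standing assumptions, let $\kappa\in[0,1]$ and $\alpha>0$.*

*(a) There is $\delta>0$ such that, w.h.p.,*
$$\mathcal N(\kappa,\delta)\le e^{N(\hat\Xi(\kappa)+\alpha)},\qquad \mathcal N_{\rm tot}\le e^{N(\Xi_{\rm tot}+\alpha)} .$$

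*(b) If $\hat\Xi(\kappa)>0$ and $W_\kappa\le0$ on $[0,\Delta]$, then for every $\delta>0$, w.h.p.,*
$$\mathcal N(\kappa,\delta)\ge e^{N(\hat\Xi(\kappa)-\alpha)} .$$
*In particular, if $W_{\kappa_q}\le0$ on $[0,\Delta]$, then $N^{-1}\ln(1+\mathcal N_{\rm tot})\to\Xi_{\rm tot}$ in probability and in mean.*

By part (a), for $\tau<\tau_q(\gamma)$ there is w.h.p. no stable equilibrium, and none with fewer than $\delta N$ unstable directions for some $\delta>0$. This holds for every admissible $\Gamma$ and settles the window $\tau_a<\tau<\tau_q$.

**Theorem 2.** *(a) Let $\Gamma(q)=e^{-q}$. Then $W_{\kappa_q}\le0$ on $[0,\Delta]$ for all $0<\tau<1$ and $\gamma>1$. If $\hat\Xi(0)\ge0$, the same holds for $W_\kappa$ with any $\kappa\in[0,\kappa_q]$.*

*(b) For every admissible $\Gamma$, we have $W_{\kappa_q}\le0$ on $[0,\Delta]$ if $\tau$ is fixed and $\gamma$ is close enough to $1$, or if $\gamma$ is fixed and $\tau$ is small enough.*

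For the Gaussian covariance, the sign of $\hat\Xi(0)$ therefore decides whether equilibria of vanishing index fraction are absent or exponentially numerous.

**Theorem 3.** *Let $\tau=\frac12$, $\gamma=5$, $\gamma_1=e/(e-1)$ and*
$$\Gamma(q)=\gamma_1e^{-q}+(5-\gamma_1)L^{-2}e^{-Lq}.$$
*For all large $L$, the replicon eigenvalue at $\kappa_q$ is negative, and yet $\mathcal N_{\rm tot}\le e^{N(\Xi_{\rm tot}-c)}$ w.h.p. for some $c>0$.*

## Discussion

The two ends of the interval $[0,\Delta]$ carry the two conditions considered in [1], namely a non-negative complexity and a stable replicon. The criterion $W_\kappa\le0$ also controls every intermediate distance. Theorem 3 shows that the two end conditions alone do not suffice.

We prove that the criterion is sufficient, not that it is necessary, and we do not identify the complexity when it fails. At $\kappa=0$ the lower bound counts equilibria with a small fraction of unstable directions, as in [1], and not strictly stable ones. We do not treat the endpoints $\tau=0,1$, unequal relaxation rates or non-proportional covariances. Our smoothness assumption is stronger than the fourth-moment assumption of [1].

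## Materials and Methods

### Outline

We replace $\delta(f(x))$ by a Gaussian weight and study the resulting partition function (S1). An interpolation in the spirit of Guerra [7] gives the upper bound (S2). The covariance is not convex, but it is convex along the monotone paths on which the overlaps lie.

The Aizenman–Sims–Starr scheme [8] bounds the free energy from below by a critical value of a Parisi-type functional (S3). Such representations were developed for non-convex spin glasses by Chen and Mourrat [11], and related methods have been applied to perceptrons [12]. A continuity argument then shows that the critical value is the replica-symmetric one (S4).

Section S5 returns to exact equilibria. The lack of a concentration inequality for their number is noted in [6], and we get round it by resampling a high-degree component of the field. That section borrows the tilting idea of Eldan [16], a covering argument in the style of Yomdin [17], and Śniady's Gaussian regularisation [18]. Theorems 2 and 3 are proved in S6 and S7.

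### Results quoted

Besides the Kac–Rice formula [19] and the standard Gaussian inequalities, we use the following.

**(F1)** [9, Ch. 2; 10, §5]. Consider a bounded, weakly exchangeable Gram array of $2\times2$ blocks with constant diagonal blocks. Suppose it satisfies the Ghirlanda–Guerra identities for all kernels $\prod_j(\mathcal R^{\circ m}\lambda_j,\lambda_j)^{n_j}$. Then its off-diagonal blocks have the law of $\mathcal R(U_{ll'})$. Here $\mathcal R(\cdot)$ is a non-decreasing path of positive semidefinite matrices, and $U_{ll'}$ are the overlaps of a Ruelle cascade with uniform marginal. We also use the recursive formula for cascade averages and for the law of the fields under a reweighted cascade [9, Ch. 2 and 4].

**(F2)** [13]. The Brown measure of an elliptic element is uniform on its ellipse.

**(F3)** [14]. The empirical spectral measure of the real elliptic ensemble leaves a fixed neighbourhood of that uniform law with probability at most $e^{-cN^2}$.

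**(F4)** [15]. If $G$ has independent $\mathcal N(0,1/N)$ entries and $M$ is deterministic, then $\mathbb P(\|(M+\sigma G)^{-1}\|>y)\le CN/(\sigma y)$.

# Supplementary Information

## S1. The regularised count

Put $\mathsf D=-U'=\mathsf D(0)-g$. Differentiating the covariances gives
$$\mathbb EF_i(x)F_j(y)=\mathsf D_N(t)\delta_{ij}-r_N(t)\frac{(x-y)_i(x-y)_j}{N}, \tag{S1}$$
with $\mathsf D_N=\mathsf D+\frac{1-\tau}N(U'-2tU'')$ and $r_N=r-\frac{1-\tau}NU''$. By the Dudley and Borell–TIS inequalities,
$$\|\nabla^jF(x)\|\le \mathsf M\,N^{(1-j)/2}(1+|x|/\sqrt N)^{1/2}\qquad(x\in\mathbb R^N,\ 0\le j\le4), \tag{S2}$$
where $\mathbb P(\mathsf M>C+y)\le e^{-cNy^2}$.

Fix $\theta\in\mathbb R$ and write $X=1+\theta$. For $\beta\in[0,1)$ let $\epsilon=(1-\beta)\Delta$, $F_\beta=\sqrt\beta F$ and $f_\beta=-x+F_\beta$. Let $\phi_\epsilon$ be the density of $\mathcal N(0,\epsilon I)$, and set
$$Z=\int\phi_\epsilon(f_\beta(x))\,e^{\theta\,\mathrm{div}F_\beta(x)}dx,\qquad\psi_N(\beta)=\frac1N\mathbb E\ln Z,\qquad \Psi(\theta)=\tfrac12r(0)\theta^2-\tfrac12r(\Delta)X^2 .$$

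**Proposition 4.** *We have $N^{-1}\ln Z-\psi_N(\beta)\to0$ in probability, and $\limsup\psi_N(\beta)\le\beta\Psi(\theta)$. If $X=X_\kappa\ne0$ and $W_\kappa\le0$ on $[0,\Delta]$, then $\psi_N(\beta)\to\beta\Psi(\theta)$.*

The proof occupies S1–S4, where $\beta$ stays in a compact subset of $[0,1)$.

### Overlaps

Let $\langle\cdot\rangle$ be the Gibbs average defined by $Z$. Put $p=-f_\beta(x)/\epsilon$, and regard $\zeta=(x,p)$ as an $N\times2$ matrix. Overlaps are $\mathcal R_{12}=\zeta_1^T\zeta_2/N$.

By (S2), $|\zeta|/\sqrt N$ has bounded moments under $\mathbb E\langle\cdot\rangle$, and it exceeds a large constant with exponentially small probability. The Poincaré inequality gives $\mathrm{Var}\ln Z\le CN$, which is the first claim. Differentiating twice and dropping the variance term gives
$$\psi_N''\ge-C\quad\text{on compact subsets of }(0,1). \tag{S3}$$

We add to the exponent the usual perturbation [9, §3.2; 10, §5],
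$$\mathcal H=N^{2/5}\sum_jc_j\vartheta_jh_j(\hat\zeta)+N^{4/5}\sum_{i\le i'}\vartheta_{ii'}(\hat\zeta^T\hat\zeta)_{ii'} .$$
Here $\hat\zeta$ is $\zeta/\sqrt N$ smoothly cut off outside a large ball. The $h_j$ are independent Gaussian polynomials with the kernels of (F1), the $c_j$ decrease fast, and the $\vartheta$'s are uniform on $[1,2]$. Uniformly in $\zeta$, and in every moment,
$$|\mathcal H|=o(N),\qquad|\nabla\mathcal H|=o(\sqrt N),\qquad\|\nabla^2\mathcal H\|=o(1). \tag{S4}$$
So $\psi_N$ changes by $o(1)$, the bounds above persist, and $\mathcal H$ contributes $o(1)$ to each integration by parts below.

Since $\sqrt N\ll N^{4/5}$, the convexity argument of [9, §3.2] applies. On average over $\vartheta$, the self-overlap concentrates and the Ghirlanda–Guerra identities hold asymptotically. Their test functions may be any bounded functions of the replicas and of $F$.

A *limit state* is a subsequential limit of the overlap array along values of $\vartheta$ for which these errors vanish. By (F1) it is described by a constant $\mathcal R_{11}$ and a monotone path $\mathcal R(u)=\begin{pmatrix}Q&C\\C&P\end{pmatrix}$. Put
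$$t=Q_{11}-Q,\qquad Y=\theta+C_{11}-C,\qquad\Theta(\mathcal R)=\beta\big[\mathsf D(t)P+r(t)Y^2\big],$$
$$\mathcal A=\nabla\Theta=\begin{pmatrix}b&-a\\-a&\beta\mathsf D\end{pmatrix},\qquad a=\beta rY,\qquad b=\beta(g'P-r'Y^2).$$
For a path $\mathcal B$ write $\bar{\mathcal B}=\int_0^1\mathcal B$ and $[\mathcal B](u)=\int_0^u(\mathcal B(u)-\mathcal B(u'))\,du'$. Finally let
$$\mathcal G_0=\begin{pmatrix}\bar t&1\\1&0\end{pmatrix},\qquad\mathcal K_0=\mathcal G_0^{-1}=\begin{pmatrix}0&1\\1&-\bar t\end{pmatrix}.$$

**Lemma 5.** *Every limit state satisfies*
$$\bar Y=X,\qquad\bar t=\epsilon+\beta\,\overline{g(t)},\qquad\bar P=P_{11}-1/\epsilon,\qquad1-C_{11}=\overline{a(Y-\theta)}-\overline{tb}, \tag{S5}$$
$$(\mathcal K_0+[\mathcal A](u))(\mathcal G_0-[\mathcal R](u))=I,\qquad\mathcal R(0)=\mathcal G_0\mathcal A(0)\mathcal G_0 . \tag{S6}$$

*Proof.* Let $L(\zeta)=p\cdot F_\beta+\theta\,\mathrm{div}F_\beta$. Treat $p$ as a free variable and put $Y_{12}=\theta+p_1\cdot(x_1-x_2)/N$. Then (S1) gives
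$$\mathbb EL(\zeta_1)L(\zeta_2)=\beta\big[\mathsf D(t)\,p_1\cdot p_2+Nr(t)Y_{12}Y_{21}\big]+O(1).$$
For symmetric overlaps, the gradient of this covariance in $\zeta_1$ is $(-b(x_1-x_2)+a(p_1-p_2),\ \beta\mathsf Dp_2+a(x_1-x_2))$.

Let $S=L-p\cdot x+\epsilon|p|^2/2$. At $p=-f_\beta/\epsilon$ we have $\nabla_pS=0$, and $\nabla_xS$ is the gradient of the logarithm of the Gibbs weight. Integration by parts in $x_1$ therefore gives, for smooth compactly supported $\varphi$,
$$N^{-1}\mathbb E\langle\varphi(\mathcal R_{12})\nabla S(\zeta_1)^T\zeta_2\rangle\to0 .$$

We now integrate by parts in the Gaussian field $\nabla L$. The Gibbs weights produce covariances with $L(\zeta_1)+L(\zeta_2)-2L(\zeta_3)$. The explicit dependence $\partial p_l/\partial F_\beta(x_l)=-I/\epsilon$ contributes at leading order only when $p_l$ occurs twice in one scalar product. It then replaces $\mathcal R_{11}$ by $\hat{\mathcal R}=\mathcal R_{11}-\mathrm{diag}(0,1/\epsilon)$.

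Given $U_{12}=u$, the pair $(U_{13},U_{23})$ equals $(u,u)$ with probability $u/2$. Otherwise it has density $\frac12$ on each of the segments $(u',u')_{u'<u}$, $(u,u')_{u'>u}$ and $(u',u)_{u'>u}$. Set
$$\mathcal K_d=\begin{pmatrix}-\bar b&1+\bar a\\1+\bar a&-\epsilon-\beta\mathsf D(0)\end{pmatrix},\qquad\mathcal K=\mathcal K_d+\bar{\mathcal A}+[\mathcal A],\qquad\mathcal G=\hat{\mathcal R}-\bar{\mathcal R}-[\mathcal R].$$
The identity becomes
$$\mathcal O(u):=\mathcal K\mathcal R-\mathcal A\mathcal G+\int_0^u\mathcal A\mathcal R-u\mathcal A\mathcal R=0. \tag{S7}$$
For any bounded monotone paths,
$$\mathcal K\mathcal G(u)=\mathcal K_d\hat{\mathcal R}+\overline{\mathcal A\mathcal R}-\bar{\mathcal O}-[\mathcal O](u).$$
This follows from $d(\mathcal K\mathcal G)=-u\,d\mathcal O$ for smooth paths, and by approximation in general. So $\mathcal K\mathcal G$ is constant and equals $\mathcal K_d\hat{\mathcal R}+\overline{\mathcal A\mathcal R}$.

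Repeat the computation with one replica, starting from $\langle x\cdot\nabla_xS\rangle=-N$ and $x\cdot\nabla_pS=p\cdot\nabla_pS=0$. It shows that the entries $11$, $21$, $22$ of this constant matrix are $1,0,1$. Entry $11$ is the last identity in (S5).

Since $\mathcal K(0)=\begin{pmatrix}0&1\\1&-\epsilon-\beta\bar g\end{pmatrix}$ and $\mathcal G(0)$ is symmetric, these three entries force $\mathcal G(0)=\mathcal K(0)^{-1}$. This gives the rest of (S5) and the first equation in (S6). The second is (S7) at $u=0^+$. ∎

## S2. The upper bound

**Lemma 6.** *On $\{t\ge0,\,P\ge0\}$, all mixed derivatives of $\Theta$ along positive semidefinite directions are non-negative. They are positive if $\beta>0$, $P>0$ and each direction has a positive $Q$ entry.*

*Proof.* The function $\Theta$ is a positive mixture of the functions $e^{-st}(P+\tau sY^2)$. Differentiate one of these along $n$ directions $(\delta Q,\delta C,\delta P)=(1,\alpha_i,\alpha_i^2)$. The result is
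$$s^{n-1}e^{-st}\Big[sP+(1-\tau)\sum\alpha_i^2+\tau\Big(sY-\sum\alpha_i\Big)^2\Big].$$
These directions generate a dense subcone of the positive semidefinite cone. ∎

Gaussian integration by parts, together with $P_{11}-1/\epsilon=\bar P$, gives along a limit state
$$\psi_N'(\beta)\to\Psi(\theta)-\tfrac12\,\mathrm{gap},\qquad\mathrm{gap}=\overline{(\Delta-g(t))P+r(t)Y^2}-r(\Delta)X^2. \tag{S8}$$

Let $\Phi=(\Delta-g(t))P+r(t)Y^2$, and let $m(u)=u^{-1}\int_0^u\mathcal R\preceq\mathcal R(u)$. By Lemma 6, $\Phi$ is convex on the segment from $m(u)$ to $\mathcal R(u)$. Hence
$$\frac d{du}\big(u\,\Phi(m)\big)=\Phi(m)+\mathrm{Tr}\,\nabla\Phi(m)(\mathcal R-m)\le\Phi(\mathcal R),$$
and so $\overline{\Phi(\mathcal R)}\ge\Phi(\bar{\mathcal R})$.

By (S5) and concavity, $\bar t\le(1-\beta)\Delta+\beta g(\bar t)$. This forces $\bar t\le\Delta$. Therefore
$$\mathrm{gap}\ge(\Delta-g(\bar t))\bar P+(r(\bar t)-r(\Delta))X^2\ge0. \tag{S9}$$
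Average (S8) over $\vartheta$ and integrate from $\beta=0$, where $Z=1$. This gives $\limsup\psi_N(\beta)\le\beta\Psi$.

We also record that **if $\beta>0$, $X\neq0$ and the gap vanishes, then the path is constant.** Indeed (S9) gives $\bar t=\Delta$, and strict concavity in (S5) gives $t\equiv\Delta$. Monotonicity then makes $C$ constant, and (S6) makes $P$ constant.

## S3. The cavity lower bound

Define $\mathcal M(H)=-\mathrm{Tr}\,\mathcal K_0H-\ln\det(I-\mathcal K_0H)$. The first equation in (S6) reads $[\mathcal A]=\nabla\mathcal M([\mathcal R])$.

**Lemma 7.** *For each $\beta$ there is a limit state with $\liminf\psi_N(\beta)\ge\mathcal P$, where*
$$2\mathcal P=\beta r(0)\theta^2-\beta\,\overline{(\bar g-g(t))P+r(t)Y^2}+\int_0^1\mathcal M([\mathcal R](u))\frac{du}{u^2}. \tag{S10}$$

*Proof.* **Base system.** Let $\tilde F$ be the field $F_\beta$ in dimension $N+1$. Write its argument as $(x\sqrt{1+1/N},y)$ and its last component as $\tilde F_0$. At $y=0$, the first $N$ components form a field on $\mathbb R^N$. Its covariance is that of $F_\beta$, with $\mathsf D_N,r_N$ replaced by $\mathsf D_{N+1},r_{N+1}$.

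This change is $O(N^{-2})$. By Gaussian interpolation it changes $\mathbb E\ln Z$ by $o(1)$, and S1–S2 apply without modification. We use this field for the $N$-dimensional system, and we define the perturbations in both dimensions from the same processes $h_j$.

As in [9, §3.5], $\liminf\psi_N$ is at least the limit of $\mathbb E\ln(Z_{N+1}/Z_N)$ along some limit state. Restrict the integral $Z_{N+1}$ to $|y|\le K$ and expand in $y$. Terms of third order are negligible by (S2).

**Odd terms.** Let $L$ be built from $\tilde F$, with last coordinate of $p$ equal to zero. The fields $w_1=\partial_yL$ and $w_2=\tilde F_0$, evaluated at $y=0$, are odd under reflection of the last coordinate. So they are independent of the base system. Their covariance between two replicas tends to $\mathcal A(\mathcal R_{12})$, and within one replica it tends to $\mathcal A_{11}=\mathcal A(\mathcal R_{11})$. The same independence gives $|\partial_y\tilde F|^2\to\beta\gamma$ for the first $N$ components. With (S4), it also shows that the two perturbations differ by $o(1)$ in $L^2(\mathbb E\langle\cdot\rangle)$.

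**Even terms.** Let $\mathcal E$ be one of $\mathrm{div}F_\beta/N$, $\partial_y\tilde F_0$ and $\partial_y^2L$. At fixed $\zeta$ it is Gaussian with variance $O(1/N)$. Its covariance with $L(\zeta_2)$ tends to $c(\mathcal R_{12})$, where $c=a,\ a,\ -b$ respectively. Integration by parts bounds its moments and gives
$$\mathbb E\langle\mathcal E^2\rangle=\mathbb E\langle\mathcal E(\zeta_1)\,(c(\hat{\mathcal R})-c(\mathcal R_{12}))\rangle+o(1).$$
The Ghirlanda–Guerra identity with test function $\mathcal E(\zeta_1)$ factorises the right side. So $\mathcal E\to c(\hat{\mathcal R})-\bar c$ in $L^2$. The three limits are $\eta_\beta$, $\eta_\beta$ and $\bar b-b_{11}+\beta\gamma/\epsilon$, where $\eta_\beta=\beta r(0)\theta-\bar a$.

The dilation of $x$ contributes $\frac12(1-C_{11}-\theta\eta_\beta)$, and $\theta\,\partial_y\tilde F_0$ contributes $\theta\eta_\beta$. Jensen's inequality makes the negative part of the logarithm uniformly integrable. Fatou's lemma then gives
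$$\liminf\psi_N\ge\tfrac12(1-C_{11}+\theta\eta_\beta)+\lim_N\mathbb E\ln\langle I_K(w)\rangle,$$
$$I_K(w)=\int_{-K}^K\phi_\epsilon\big(w_2-(1-\eta_\beta)y\big)\,e^{w_1y-(b_{11}-\bar b)y^2/2}dy .$$

**Cascade average.** For fixed $K$, the last limit is continuous in the law of the overlap array [9, Thm 1.3]. We may thus compute it for step approximations of $\mathcal A$ with the same mean. We have
$$I_\infty(w)=|\det\mathcal K_*|^{-1/2}e^{w^T\mathcal K_*^{-1}w/2},\qquad\mathcal K_*=\begin{pmatrix}b_{11}-\bar b&1-\eta_\beta\\1-\eta_\beta&-\epsilon\end{pmatrix}.$$
One step of the cascade recursion, with parameter $u$ and covariance $\mathcal B$, replaces $\mathcal K$ by $\mathcal K-u\mathcal B$. It adds $-\frac1{2u}\ln(\det(\mathcal K-u\mathcal B)/\det\mathcal K)$ to the logarithm. The first step has $u=1$ and $\mathcal B=\mathcal A_{11}-\mathcal A(1)$, and it leads to $\mathcal K(1)$. The later steps follow $\mathcal K(u)=\mathcal K_0+[\mathcal A](u)$.

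Every matrix met along the way, including inside a step, is $\mathcal K_0$ plus a positive semidefinite matrix, and has $22$ entry at most $-\epsilon$. Its determinant is therefore at most $-c$. Hence all the integrals converge, and under the reweighted cascade $w$ is Gaussian with uniformly bounded covariance.

The quantity $\ln(I_\infty/I_K)$ tends to zero as $K\to\infty$ and is at most $C(1+|w|^2)$. Jensen's inequality under the reweighted cascade therefore removes the cut-off, uniformly in the approximation. Summing the steps, we find that twice the cascade average is
$$\mathrm{Tr}\,\mathcal G_0\bar{\mathcal A}+\int_0^1\big(\ln\det\mathcal G_0\mathcal K-\mathrm{Tr}\,\mathcal G_0[\mathcal A]\big)\frac{du}{u^2}.$$
By (S6), the bracket equals $\mathcal M([\mathcal R])-\mathrm{Tr}[\mathcal A][\mathcal R]$. We now use Hardy's identity
$$\int_0^1[\mathcal B][\mathcal B']\frac{du}{u^2}=\overline{\mathcal B\mathcal B'}-\bar{\mathcal B}\bar{\mathcal B}', \tag{S11}$$
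which is immediate for indicator functions and extends by bilinearity. With (S5) it gives (S10). ∎

## S4. Exactness of the replica-symmetric value

Assume $X=X_\kappa\ne0$ and $W_\kappa\le0$. Define
$$\mathrm{Br}(H)=\Theta(\bar{\mathcal R}+H)-\Theta(\bar{\mathcal R})-\mathrm{Tr}\,\nabla\Theta(\bar{\mathcal R})H,\qquad\mathcal W=\mathrm{Br}-\mathcal M .$$
These functions depend only on $\beta$, $\bar t$ and $\bar P$. Let $\mathcal W_\beta$ be the function $\mathcal W$ at
$$\bar t=\Delta,\qquad\bar P=P_\beta:=-\frac{\beta r'(\Delta)X^2}{1-\beta g'(\Delta)} .$$
At this point, let $\mathcal T_\beta H=\mathcal G_0(\nabla^2\Theta\cdot H)\mathcal G_0$. By Lemma 6, $\mathcal T_\beta$ preserves the positive semidefinite cone, so its spectral radius is an eigenvalue with an eigenvector in the cone. The Hessian of $\mathcal W_\beta$ at $0$ is degenerate exactly when $1$ is an eigenvalue of $\mathcal T_\beta$.

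**Lemma 8.** *For every $\beta<1$, the spectral radius of $\mathcal T_\beta$ is less than one. Moreover $\mathcal W_\beta(H)<0$ at every non-zero critical point with $0\le H_Q<\Delta$.*

*Proof.* Write $t=\Delta-H_Q$, $d=H_C$, $g_\beta=\epsilon+\beta g$ and $k=g_\beta(t)/t$. Then $\det(I-\mathcal K_0H)=(1-d)^2+tH_P$. The unique critical point in $(d,H_P)$ is non-degenerate. It makes this determinant equal to $1/k$, and the critical value is
$$W^\beta(t)=\min_d\Big\{k(1-d)^2-1-\ln k+2d+\beta\big[r(t)(X-d)^2-r(\Delta)(X^2-2Xd)\big]\Big\}-P_\beta\,(g_\beta(t)-t).$$
At $\beta=1$ this is (1). At $\beta=0$ it is $\ln(t/\Delta)+1-t/\Delta$, and the lemma is clear.

*Critical points with $t<\Delta$ are positive semidefinite.* Let $\mathcal B=\mathcal A(\bar{\mathcal R}+H)-\mathcal A(\bar{\mathcal R})$. Criticality says $H=\mathcal G_0\mathcal B(\mathcal G_0-H)$, so $\det\mathcal B=k\det H$. Suppose $\det H=-\omega H_Q<0$. Adding $\omega$ to $H_P$ makes $H$ positive semidefinite. By Lemma 6 it does the same to $\mathcal B$, and it changes only $\mathcal B_{11}$, by $\beta g'(t)\omega$. Hence
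$$\det\mathcal B\ge-\beta g'(t)\,\omega\,(\Delta-g_\beta(t))>-k\,\omega H_Q,$$
because $\beta g'(t)<k$ and $g_\beta(t)>t$. This is a contradiction.

Since $P_\beta$ increases with $\beta$, Lemma 6 now gives $\partial_\beta W^\beta(t)>0$ at every critical point $t<\Delta$, for $\beta>0$. For $\beta<1$ we have $W^\beta(t)\to-\infty$ as $t\to0$. So $M(\beta)=\max_{0<t\le\Delta}W^\beta(t)$ is attained at critical points, and it is non-negative and non-decreasing.

*The function $M$ vanishes.* Let $\beta\to1$ along a sequence whose maximisers converge. If their limit is positive, then $\lim M\le0$ by hypothesis.

If their limit is $0$, then along a subsequence $k$ tends to a value in $[\gamma,\infty]$. The value $\infty$ is excluded because $W^\beta\le C-\ln k$. Otherwise, the limiting expression equals $W_\kappa(0)$ at $k=\gamma$, and its derivative in $k$ is
$$\frac{\gamma(1+\tau)^2z^2}{(k+\tau\gamma)^2}-\frac1k\le0\qquad(k\ge\gamma).$$
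Again $\lim M\le0$. Thus $M\equiv0$.

A zero of $W^\beta$ in $(0,\Delta)$ would be a critical point with $\partial_\beta W^\beta>0$, which contradicts $M\equiv0$. Finally $\mathcal T_0=0$. Suppose the spectral radius reached $1$ at some $\beta<1$. Then $(W^\beta)''(\Delta)=0$, with a positive semidefinite null direction having $H_Q>0$. Lemma 6 would give $\partial_\beta(W^\beta)''(\Delta)>0$, and this too contradicts $M\equiv0$. ∎

### End of the proof of Proposition 4

Let $\beta_c$ be the supremum of the $\beta$ for which $\psi_N\to\beta'\Psi$ at every $\beta'\le\beta$. The functions $\psi_N$ are uniformly Lipschitz. Suppose $\beta_c<1$. For $\beta>\beta_c$ take the limit state of Lemma 7. We show that $\mathcal P\ge\beta\Psi$ for all $\beta$ close enough to $\beta_c$, which is a contradiction. Below, $o(1)$ refers to $\beta\downarrow\beta_c$.

**The path is almost constant.** Suppose $\beta_c>0$. Then $\liminf\psi_N(\beta)\ge\beta\Psi-C(\beta-\beta_c)$. Combine this with (S3) and with the upper bound at $\beta-\sqrt{\beta-\beta_c}$. By (S8), $\mathrm{gap}\le C\sqrt{\beta-\beta_c}$.

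By Helly's theorem the paths have pointwise limits, which satisfy (S5)–(S7) and have zero gap. By S2, such a limit is a constant $\mathcal R_*$ on $(0,1)$, with $t=\Delta$. If $\beta_c=0$, the same follows directly from (S6). In both cases (S7) gives $\mathcal R_*=\mathcal G_0\mathcal A(\mathcal R_*)\mathcal G_0$, whose $22$ entry says $P=P_{\beta_c}$.

By (S6), any limit $\mathcal R_*-H$ of $\mathcal R(0)$ solves the same equation, and $H\succeq0$. Positivity of the third derivatives in Lemma 6 gives $H\preceq\mathcal T_{\beta_c}H$. So $H=0$ by Lemma 8.

Now put
$$H(u)=\mathcal R(u)-\bar{\mathcal R},\qquad\tilde H(u)=[\mathcal R](u)/u,\qquad\mathsf v=\overline{|H|^2},\qquad\varrho=|H(0)| .$$
We have shown that $\mathsf v,\varrho\to0$. By (S11), $\overline{|\tilde H|^2}=\mathsf v$. Monotonicity and $\bar H=0$ give
$$|\tilde H-H|+(1-u)|H|+(1-u)|\tilde H|\le C\varrho. \tag{S12}$$
By (S6), the matrices $u\tilde H$ stay in a fixed compact set on which $H_Q<\Delta$ and $\mathcal M$ is smooth. By (S12), the same holds for $\tilde H$.

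**The value.** Split $\mathrm{Br}$ and $\mathcal M$ into a quadratic part and a cubic remainder. Apply (S11) to the first and (S12) to the second. This gives
$$\overline{\mathrm{Br}(H)}=\overline{\mathrm{Br}(\tilde H)}+o(\mathsf v),\qquad\int_0^1\mathcal M(u\tilde H)\frac{du}{u^2}=\overline{\mathcal M(\tilde H)}+o(\mathsf v).$$
By (S5), $\beta(\bar g-g(\bar t))=\bar t-g_\beta(\bar t)=O(\mathsf v)$, and hence $\bar t-\Delta=O(\mathsf v)$. Since $\bar P\to P_{\beta_c}$, the terms linear in $\bar t-\Delta$ cancel, and
$$\beta\big[(\bar g-g(\bar t))\bar P+r(\bar t)X^2\big]=\beta r(\Delta)X^2+o(\mathsf v).$$
Thus (S10) becomes
$$2(\mathcal P-\beta\Psi)=-\overline{\mathcal W(\tilde H)}+o(\mathsf v). \tag{S13}$$

**Approximate criticality.** Let $\mathsf n(H)=O(|H|^2)$ be the nonlinear part of $\nabla\mathrm{Br}$. The equation $[\mathcal A]=\nabla\mathcal M([\mathcal R])$ gives
$$\nabla\mathcal W(\tilde H)=\mathsf n(\tilde H)-\mathsf n(H)+\frac1u\int_0^u\mathsf n(H)+\frac{\nabla\mathcal M(u\tilde H)}u-\nabla\mathcal M(\tilde H).$$
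By (S12), the two differences are $O(\varrho(|H|+|\tilde H|))$. The average is $O(\varrho\,u^{-1}\int_0^u|H|)$ for $u\le\frac12$, and $O(\mathsf v)$ for $u>\frac12$. Hardy's inequality then gives $\overline{|\nabla\mathcal W(\tilde H)|^2}=o(\mathsf v)$.

By Lemma 8, the critical point $0$ is non-degenerate and all other critical values are negative. By compactness,
$$\mathcal W(H)\le-c|H|^2+C|\nabla\mathcal W(H)|^2$$
on the positive semidefinite part of our compact set, uniformly for parameters near their limit. So (S13) is at least $c\mathsf v-o(\mathsf v)\ge0$. ∎

## S5. From the regularised count to equilibria

We work on the event $\mathsf M\le C$. Fix $R$ so that the ball $B$ of radius $R\sqrt N$ contains every point with $|f|\le\sqrt N$ or $|f_\beta|\le\sqrt N$. Let $\eta(x)=\mathrm{div}F(x)/N$, which is bounded on $B$. In expressions $C\delta$, the constant depends neither on $\delta$ nor on $\epsilon$.

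### Determinants and indices

Let $\Omega(\eta)$ be the logarithmic potential, at the point $1-\eta$, of the uniform law on the ellipse with semi-axes $\sqrt\gamma(1\pm\tau)$. Write $1-\eta=\sqrt\gamma(1+\tau)z$. For $|z|\le1$,
$$\Omega=\tfrac12\big(\ln\gamma-1+(1+\tau)z^2\big).$$
The function $\Omega$ is $C^1$, and it is concave on each side of this interval.

By (S1), $J(x)$ is $(\eta(x)-1)I$ plus the traceless part of an elliptic matrix. For fixed $\lambda>0$, w.h.p. and uniformly on $B$,
$$\tfrac1{2N}\ln\det(J^TJ+\lambda^2)=\Omega_\lambda(\eta(x))+o(1), \tag{S14}$$
where $\Omega_\lambda\downarrow\Omega$ locally uniformly as $\lambda\to0$. Indeed the left side is $(\lambda\sqrt N)^{-1}$-Lipschitz in Hilbert–Schmidt norm. It therefore concentrates at speed $N^2$ over the traceless part, and a net of size $e^{CN}$ suffices by (S2). The limit is identified by asymptotic freeness, (F2) and Dini's theorem.

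The expected number of equilibria with $J(x)\in\mathcal B$ is $\mathbb E[|\det J(0)|;\,J(0)\in\mathcal B]$. By (F3) and Cauchy–Schwarz, w.h.p. every equilibrium has index $N(\kappa+o(1))$, where $z(\kappa)$ is the value of $z$ above, clipped to $[-1,1]$. The $O(1/N)$ corrections in (S1) affect (F3) only by a factor $e^{O(N)}$. It therefore suffices to count equilibria by $\eta$.

### Proof of Theorem 1(a)

Let
$$S(\eta)=\inf_\theta\big(\Psi(\theta)-\theta\eta\big)=-\frac{(\eta+r(\Delta))^2}{2(r(0)-r(\Delta))}-\frac{r(\Delta)}2 .$$
The function $\Omega+S$ is strictly concave. For $|z|\le1$ it equals $\hat\Xi(\kappa)$, and the minimising $\theta$ is $X_\kappa-1$.

Fix $K\ge 2$. If $|f|^2$ or $|f_\beta|^2$ is at most $K\epsilon N$, then $\ln\phi_\epsilon(f)-\ln\phi_\epsilon(f_\beta)=O(\sqrt\epsilon N)$. Proposition 4 therefore gives the following, for fixed $\delta$ and small $\epsilon$. W.h.p., for all $\eta_0$ in a bounded range,
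$$\int_{\mathcal S}\phi_\epsilon(f)\le e^{N(S(\eta_0)+C\delta)},\qquad\mathcal S=\{|f|^2\le K\epsilon N,\ |\eta-\eta_0|\le\delta\}. \tag{S15}$$

By stationarity, the number of solutions of $f(x)=h$ with $|\eta-\eta_0|\le\delta$ has a law that does not depend on $h$. Take $h\sim\phi_\epsilon$ independent of $F$. By the area formula, the mean of this number over $|h|^2\le K\epsilon N$ is $\int_{\mathcal S}\phi_\epsilon(f)|\det J|$.

By (S14), (S15) and Markov's inequality, the number is w.h.p. at most $e^{N((\Omega+S)(\eta_0)+C\delta)}$. Now cover the range of $\eta$ by finitely many windows. For $\kappa=0$ or $1$, concavity shows that the values $|z|>1$ do not increase the rate. ∎

### Two lemmas

Fix $\delta$, and choose $\lambda$ with $\Omega_\lambda\le\Omega+\delta$ on the range of $\eta$. Call a matrix $J$ *regular* if
$$\|J^{-1}\|\le N^2\qquad\text{and}\qquad\det\big(I+\lambda^2(J^TJ)^{-1}\big)\le e^{8\delta N}.$$
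A zero of a map is regular if the Jacobian there is regular.

**Lemma 9.** *Suppose $\|\nabla^2f\|\le M/\sqrt N$ on $B$, and let $\rho=\lambda/9M$. A subset of $B$ of diameter at most $\rho\sqrt N$ contains at most $e^{C\delta N}$ regular zeros of $f$.*

*Proof.* Put $\rho_j=2^{-j}\rho$. Let $E_j$ be a set of regular zeros of diameter at most $\rho_j\sqrt N$. Let $n_j$ be the number of singular values of $J$ below $8M\rho_j$ at one point of $E_j$. By Taylor's formula, $E_j$ lies within $\rho_j\sqrt N/16$ of an affine space of dimension $n_j$. So it splits into at most $C^{n_j}$ sets of diameter at most $\rho_{j+1}\sqrt N$. Let $E_{j+1}$ be the largest of them.

The sets $E_j$ shrink to a single zero $x$, and $J(x)$ has at least $n_j$ singular values below $9M\rho_j$. Hence $\sum_jn_j\le C\sum_i\ln(1+\lambda^2/\sigma_i(J(x))^2)\le C\delta N$. ∎

**Lemma 10.** *Fix $c_0,C_0>0$ and let $\varsigma$ be small. Let $G$ be as in (F4). On the event (S14), uniformly in $x\in B$ and $\|E\|\le C_0\varsigma$, the matrix $J'=J(x)+E+c_0\varsigma G$ is w.h.p. regular and satisfies $|\det J'|\ge e^{N(\Omega(\eta(x))-\delta)}$.*

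*Proof.* Let $n$ be the number of singular values of $J(x)$ below $\sqrt\varsigma$. Comparing (S14) at the parameters $\varsigma^{1/4}$ and $\varsigma^{1/2}$ shows that $(n/N)\ln(1/\varsigma)\to0$ as $\varsigma\to0$.

Write $J'$ in the singular bases of $J(x)$. By (S14) at parameter $\varsigma$, the block of the large singular values has determinant at least $e^{N(\Omega-\delta/2)}$ in absolute value. Its Schur complement is $c_0\varsigma G_{22}$ plus a matrix independent of $G_{22}$. Exposing rows one at a time shows that this complement has absolute determinant at least $(c\varsigma)^n(n/N)^{n/2}e^{-o(N)}$, w.h.p. This proves the determinant bound. Regularity then follows from (S14) and (F4). ∎

### Proof of Theorem 1(b)

We may assume $X\ne0$. Indeed, by (1), increasing $X$ slightly from $0$ does not increase $W$ anywhere, and the index window is open.

Let $\eta_0$ correspond to $\kappa$. Write $\Xi=\hat\Xi(\kappa)>0$ and take $\delta\ll\Xi$. Proposition 4 gives the exact value of $N^{-1}\ln Z$ at $\theta$, and upper bounds at neighbouring values of $\theta$. By Chernoff's bound, the Gibbs measure concentrates on $|\eta-\eta_0|\le\delta$ when $\epsilon$ is small.

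Since $F(x)$ and $\mathrm{div}F(x)$ are independent,
$$\mathbb E\int_{|f_\beta|^2>K\epsilon N}\phi_\epsilon(f_\beta)\,e^{\theta\,\mathrm{div}F_\beta}=e^{N\beta r(0)\theta^2/2+O(1)}\,\mathbb P(\chi_N^2>KN). \tag{S16}$$
So for a large $K$, independent of $\epsilon$, we have w.h.p.
$$\int_{\mathcal S}\phi_\epsilon(f)\ge e^{N(S(\eta_0)-C\delta)}. \tag{S17}$$
Below, the constants are chosen in this order: $\delta$, then $\rho$, then a degree $\ell$, then a shell width, and last $\epsilon$.

**Step 1: a spread-out measure.** Let $\mu$ be the probability measure proportional to $\phi_\epsilon(f)1_{\mathcal S}$. Apply the area formula and Lemma 9 to $f+\epsilon Gx$, and average over $G$ using Lemma 10. This shows that a set of diameter $\rho\sqrt N$ carries at most $e^{N(-\Omega(\eta_0)+C\delta)}$ of the integral (S17). Its $\mu$-measure is thus at most $e^{-N(\Xi-C\delta)}$.

Put $T=\delta/2R^2$. Let $h$ maximise $\ln\int e^{h\cdot x}d\mu-|h|^2/2T$, and let $\mu_h\propto e^{h\cdot x}\mu$ have mean $m_0$. Then $h=Tm_0$, so $d\mu_h/d\mu\le e^{\delta N}$. Maximality also gives
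$$\int e^{y\cdot(x-m_0)}d\mu_h\le e^{|y|^2/2T}\qquad\text{for all }y .$$
Let $m$ be a point of $N^{-1/2}\mathbb Z^N$ nearest to $m_0$. Condition $\mu_h$ on the heaviest of finitely many thin shells centred at $m$. Its radius is at least $\rho\sqrt N/2$. Call the resulting density $\nu$, and let $q$ be the cosine of the angle between $x-m$ and $x'-m$. Then
$$\nu(x)\le e^{N(-S(\eta_0)+C\delta)}\phi_\epsilon(f(x)),\qquad\nu^{\otimes2}(|q|>y)\le C'e^{-c_1Ny^2}. \tag{S18}$$
Here $c_1$ depends only on $\delta$, $\rho$ and $R$.

**Step 2: a high-degree component of the field.** Write $U(t)=\int e^{-st}\sigma(ds)$, and let $\pi=\int\pi_s\,\sigma(ds)$ with $\pi_s=\mathcal N(0,sI/N)$. For large $N$, the spectral measure of $F$ dominates $(1-\tau)|\omega|^2I\,\pi(d\omega)$.

Fix a compact set $\mathsf K\subset(0,\infty)$ with $\sigma(\mathsf K)>0$. For a pair $\xi$ of $\mathbb R^N$-valued tensors of degrees $\ell$ and $\ell+1$, put
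$$\Pi_\xi(y)=c_\ell\int_{\mathsf K}e^{-s|y|^2/2N}\sigma(ds)\sum_{j=\ell}^{\ell+1}N^{-j/2}\xi^j[y^{\otimes j}].$$
For each $s$, the integrand is the Fourier transform of $\pi_s$ times a Hermite polynomial of $L^2(\pi_s)$ norm at most $C_\ell|\xi|$. By Hölder's inequality and hypercontractivity, the weight $|\omega|^{-2}$ costs only a bounded factor. So for small $c_\ell$, the Cameron–Martin norm of $\Pi_\xi$ is at most $|\xi|$. The same estimate shows that $\Pi_\xi(\cdot-m)$ is Lipschitz in $m/\sqrt N$ in that norm.

Realise $F$ as a linear function of a white noise $\mathsf W$, adding unused coordinates if necessary. We obtain isometries $\iota_m$ such that adding $\iota_m\xi$ to $\mathsf W$ adds $\Pi_\xi(\cdot-m)$ to $F$. Put $\xi_m=\iota_m^*\mathsf W$. By Dudley's bound, w.h.p. all the $\xi_m$ with $|m|\le2R\sqrt N$ have injective norm at most $C_\ell\sqrt N$.

Let $\mathsf W'$ be obtained by replacing $\xi_m$ with $\sqrt{1-\varsigma^2}\,\xi_m+\varsigma\xi'$, where $\xi'$ is an independent standard Gaussian. Let $f'$ be the corresponding field. Choose the shell thin enough, and $\varsigma\asymp\sqrt\epsilon$ depending only on the shell, so that the fresh noise has variance $\epsilon(1\pm\delta)$ per component on the shell.

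Given $\mathsf W$, the mean of $f'$ differs from $f$ by $O(\epsilon)$, in the scaling of (S2). The fresh noise has independent components. Their correlation between two points is at most $|q|^\ell$ in absolute value.

**Step 3: two moments, given $\mathsf W$.** Let $\mathsf p(x)$ be the density of $f'(x)$ at $0$. On the support of $\nu$ it is at least $e^{-C\delta N}\phi_\epsilon(f(x))$.

Call a zero $x$ of $f'$ *good* if the following hold:

- $J'(x)$ satisfies the conclusions of Lemma 10;
- $|\mathrm{div}F'(x)/N-\eta_0|\le2\delta$;
- $\|\nabla^2f'\|\le M/\sqrt N$ on $2B$, for a fixed large $M$, which is the one defining $\rho$.

Put
$$\mathcal Y=\sum_{x\text{ good}}w(x),\qquad w(x)=\frac{\nu(x)}{\mathsf p(x)|\det J'(x)|}\le e^{-N(\Xi-C\delta)} .$$

Condition on $f'(x)=0$. Then $J'(x)-J(x)$ has mean of norm $O(\sqrt\epsilon)$. Its rows are independent, with covariance between $c\epsilon I/N$ and $C\epsilon I/N$. The presence of two degrees gives the lower bound in the radial direction. So Lemma 10 applies, and the Kac–Rice formula yields $\frac12\le\mathbb E\mathcal Y\le1$.

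Choose $\delta_1$ so that $|q|\ge1-\delta_1$ puts $x'$ within $\rho\sqrt N/2$ of $x$ or of $2m-x$. By Lemma 9, such pairs contribute at most $\mathcal Ye^{-N(\Xi-C\delta)}$ to $\mathcal Y^2$.

For the other pairs, the determinants cancel in the two-point Kac–Rice formula. The joint density at $(0,0)$ is at most $\mathsf p(x)\mathsf p(x')e^{C_KN|q|^\ell}$. Choose $\ell\ge60$ so large that $|q|^\ell\le\frac12$ and $C_K|q|^\ell\le c_1q^2/2$ whenever $|q|\le1-\delta_1$. By (S18),
$$\mathbb E\mathcal Y^2\le C',\qquad\mathbb E\sum_{x,x'}w(x)w(x')|q|^{2\ell-4}\le C'N^{2-\ell}.$$

Let $\mathcal A_m$ be the event that the field obeys the second-derivative bound above and that there is a probability measure $\varpi$ with the following properties:

- it is carried by regular zeros in $B$ with $|\eta-\eta_0|\le2\delta$;
- its atoms are at most $4e^{-N(\Xi-C\delta)}$;
- $\iint|q|^{2\ell-4}d\varpi\,d\varpi\le N^{3-\ell}$.

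Take $\varpi=w/\mathcal Y$. The Paley–Zygmund and Markov inequalities show that $\mathbb P(\mathsf W'\in\mathcal A_m\mid\mathsf W)\ge c'>0$. This holds w.h.p. for some $m$ and some shell.

**Step 4: isoperimetry.** Suppose $\mathsf W\in\mathcal A_m$, and add $\iota_m\xi$ with $|\xi|\le N^2$. Bounding an operator norm by a Hilbert–Schmidt norm, we get
$$\int\big(|\Pi_\xi|^2+\|\nabla\Pi_\xi\|^2\big)(x-m)\,d\varpi\le CN|\xi|^2\Big(\iint|q|^{2\ell-4}d\varpi\,d\varpi\Big)^{1/2}\le N^{-21}.$$
So $|\Pi_\xi|$ and $\|\nabla\Pi_\xi\|$ are at most $N^{-10}$ on half of the mass. Also $\|\nabla^2\Pi_\xi\|\le CN^2$. By the Newton–Kantorovich theorem, each of these zeros persists and moves by at most $CN^{-8}$. Regular zeros are at least $N^{-2}$ apart, so the new zeros are distinct.

Let $\mathcal B$ be the event that there are fewer than $\frac18e^{N(\Xi-C\delta)}$ zeros with $|\eta-\eta_0|\le3\delta$. On each fibre parallel to the range of $\iota_m$, the sets $\mathcal A_m$ and $\mathcal B$ are at distance at least $N^2$. One of them therefore has Gaussian measure at most $e^{-N^4/8}$. For fixed $m$ and shell, this gives
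$$\mathbb P(\mathsf W\in\mathcal B,\ \mathsf W'\in\mathcal A_m)\le e^{-N^4/8}.$$
There are at most $e^{CN\ln N}$ choices of $m$ and shell. By Step 3, $\mathbb P(\mathcal B)\le o(1)+e^{CN\ln N-N^4/8}/c'\to0$.

This proves the lower bound. Convergence in mean follows because $\mathbb E\mathcal N_{\rm tot}\le e^{CN}$. ∎

## S6. Verification of the criterion

### Proof of Theorem 2(b)

Take $\kappa=\kappa_q$. As $\gamma\to1$, we have $X=O(\Delta)$ and $k-1\asymp\Delta-t$. The first square bracket in (1) is $O((\Delta-t)^2/\Delta)$. So $W/(k-1)^2\to\frac12-\frac1{1+\tau}<0$, uniformly in $t$.

As $\tau\to0$, the same ratio tends uniformly to $-(\ln k-1+1/k)/(k-1)^2$, which is bounded away from zero and negative. ∎

### Proof of Theorem 2(a)

Rescale so that $g(t)=\gamma(1-e^{-t})$. Put
$$s=\Delta,\quad u=s-t,\quad q=\frac us,\quad a(x)=\frac x{e^x-1},\quad a=a(s),\quad\rho=a(e^u-1),\quad\omega=\frac{1-a(u)}{1-a}.$$
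Then $\gamma=s+a$ and $g'=a+\rho$, and (1) reads
$$W(t)=\min_d\big\{k-1-\ln k-2(k-1)d+kd^2+\tau(\rho\omega X^2-2\rho Xd+g'd^2)\big\}.$$

**Reduction to two indices.** The function $W$ is convex in $X$. Indeed $k\ge g'$, so the coefficient of $X^2$ is at least $\tau\rho(\omega-\rho/2g')$. This is non-negative because $u\le\sinh u$. It thus suffices to treat $\kappa=\kappa_q$ and $\kappa=0$. In both cases $W(0)\le0$.

Let $D=1-1/k$, $D_0=1-1/\gamma$ and $y=D/D_0$. Since $1/k=(t+a(t))/\gamma$ is convex in $t$, we have $q\le y\le1$. The minimiser at $t=0$ is $d_0=1-z/\sqrt\gamma$. Put $x=d_0/D_0\le1$ and $\Lambda=X/d_0$.

For $\kappa=\kappa_q$ we have $\Lambda=1$, and for $\kappa=0$ we have $\Lambda\le1$. In the second case also $\Lambda\ge0$. To see this, put $c=\gamma^{-1/2}$. Then $0\le\Sigma(0)=c-1-\ln c-(1-c)^2/2\tau$ forces $\tau\ge c$, and
$$X_0=(\sqrt\gamma-1)(\tau\sqrt\gamma-1)/\tau s\ge0 .$$

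**A trial value.** Let $h(D)=\sum_{n\ge2}D^{n-2}/n(n-1)$, so that $k-1-\ln k=kD^2h(D)$. Taking $d=yd_0$ gives
$$\frac{W(t)}{kD^2}\le h(D)-2x+x^2+\tau x^2\Big[(1-\Lambda)^2\frac{g'}k+2\Lambda(1-\Lambda)\frac{g'-\rho/y}k+\Lambda^2\frac{a+E(y)}k\Big], \tag{S19}$$
where $E(y)=\rho(\omega-2y+y^2)/y^2$. Equality holds at $t=0$.

Let $\sigma=\rho/(k-1)$ and $\varpi(y)=(\omega-y)/y(1-y)$. The function $\varpi$ is decreasing. Since $\ln k\le u/2$, we have $\sigma\ge2a$. The three fractions in the bracket of (S19) exceed their values at $t=0$ by, respectively,
$$a(t)-1\le0,\qquad(D_0-D)(a-\sigma)\le0,\qquad(D_0-D)\,\mathsf B,$$
where $\mathsf B=a+\sigma(\varpi(y)-1)$. By convexity of $h$, it is enough to show
$$x^2\Lambda^2\mathsf B\le h_0:=\frac{h(D_0)-\frac12}{D_0}. \tag{S20}$$
Note that $h_0\ge\frac16$.

**The case $s\le3$.** The second derivative of $a(\cdot)$ lies in $[0,\frac16]$. Hence $\varpi(y)\le\varpi(q)\le s^2/12(1-a)<1$, and
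$$\mathsf B\le a(2\varpi(q)-1)\le\frac{s^3}{6(e^s-1-s)}-a .$$
Using $s^2\ge4.6s-5.29$, we find
$$\frac{e^s-1-s}{s^3}\ge\frac1{2s}+\frac16+\frac s{24}+\frac{s^2}{120}\ge0.52 .$$
Also $a\ge0.157$. So $\mathsf B\le0.164<\frac16$, and (S20) holds for both indices.

**Two estimates for $s\ge3$.** Let $\pi_n=s^n/(n!\,(e^s-1))$. Since $(e^u-1-u)/u^2$ is increasing,
$$E(q)\le at\Big(t\,\frac{e^u-1-u}{u^2}-1\Big)=(1-q)\sum_{n\ge2}(s-n)\pi_nq^{n-2}.$$
We also have $k=\sum_{j\ge0}q^j\sum_{n>j}\pi_n$.

Let $\xi_s$ be a Poisson variable of mean $s$. For $2\le n<s$ put $w=(s-n)\,\mathbb P(\xi_s=n)$ and $s=n+\chi\sqrt n$. Stirling's bound gives
$$w\le\frac\chi{\sqrt{2\pi}}\Big(1+\frac\chi{\sqrt n}\Big)^ne^{-\chi\sqrt n}.$$
The right side decreases in $n$, and its maximum at $n=2$ is $4e^{-2}/\sqrt\pi<0.31$. Moreover
$$\mathbb P(\xi_s>n)=\mathbb P(\xi_n>n)+\int_n^s\mathbb P(\xi_{s'}=n)\,ds'\ge0.32+w,$$
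because $\mathbb P(\xi_n>n)$ increases with $n$ [20]. So $w\le\frac12\mathbb P(\xi_s\ge n-1)$. Comparing coefficients in the two series, we obtain
$$E(q)\le\frac{0.31}{1-e^{-3}}\le0.327,\qquad E(q)\le\tfrac12(1-q)k. \tag{S21}$$

**The case $s\ge3$, $\kappa=\kappa_q$.** The function $E$ is convex in $1/y$, and $E(1)\le0$. So $E(y)\le0.327$. We also have $1-x\le e^{-s}$, and $h(D)\le k/(k+1)\le1-1/2k$. Then (S19) gives
$$W/D^2\le-\tfrac12+\gamma e^{-2s}+a+0.327\le-\tfrac12+0.008+0.158+0.327<0 .$$

**The case $s\ge3$, $\kappa=0$.** If $\varpi(y)>1$, then
$$\sigma(\varpi(y)-1)\le\frac{E(q)}{kD_0(1-q)} .$$
So (S21) gives $\mathsf B\le(1+2a)/2D_0$ in all cases. Next,
$$x\Lambda=\frac{X_0}{D_0}\le\frac\gamma s\cdot\frac{1-c}{1+c},\qquad D_0h_0\ge\frac{1-c}{2(1+c)},$$
where the second bound follows from $\ln\gamma\le D_0/c$.

Thus (S20) holds once $(1-c)(1+2a)\le s^2/\gamma^2=(1-e^{-s})^2$. This follows from $2a+2e^{-s}\le c$, that is, from $2(\gamma+1)\sqrt\gamma\,e^{-s}\le1$. The last inequality holds for $s\ge3$, since $\gamma\le s+0.16$. ∎

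## S7. Failure of the formula with a stable replicon

We prove Theorem 3. After rescaling, $F=F_1+F_2$ with independent summands, corresponding to
$$g_1=\gamma_1(1-e^{-t}),\qquad g_2=(5-\gamma_1)(1-e^{-Lt})/L .$$
A subscript $1$ refers to the model defined by $F_1$ alone, for which $\Delta_1=1$. As $L\to\infty$, we have $\Delta\to1$ and $X_{\kappa_q}\to X=4/(5+\frac12(e-1)^{-1})=0.756\ldots$

Evaluate (1) for the model $F_1$ at this value of $X$. One finds
$$\tfrac12W_1''(1)=-0.029\ldots,\qquad W_1(0)=0.020\ldots$$
The first number is the limit of the replicon eigenvalue of the full model, which is therefore negative for large $L$.

Put $\theta=X-1$ and $\eta_1=\Psi_1'(\theta)$. The potential $\Omega_1$ lies below the parabola that gives its value in the bulk. Hence $(\Omega_1+S_1)(\eta_1)\le-\frac12W_1(0)<0$.

**No approximate zeros near $\eta_1$.** We claim that for small $\epsilon$, w.h.p., no point has $|f_1|^2\le K\epsilon N$ and $\eta$ in a fixed neighbourhood of $\eta_1$.

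Suppose $x$ is such a point, and put $\epsilon'=K\epsilon/\delta^2$. On the set where $|y|^2\le2\epsilon'N/\lambda^2$ and $|Jy|^2\le2\epsilon'N$, we have $f_1(x+y)=Jy+O(\delta\sqrt{\epsilon'N})$. The integral of $\phi_{\epsilon'}(f_1(x+y))$ over this set is therefore at least
$$\tfrac12e^{-C\delta N}\det(J^TJ+\lambda^2)^{-1/2}\ge e^{-N(\Omega_1+C\delta)} .$$
This contradicts (S15), because $\Omega_1+S_1<0$ there.

Away from $\eta_1$, the function $S_1(\eta)+\theta\eta$ is strictly below $\Psi_1(\theta)$. Combine this with (S15) and with (S16), which holds equally for $f_1$. We obtain $c>0$ such that, for all small $\epsilon$, w.h.p.,
$$\int\phi_\epsilon(f_1)\,e^{\theta\,\mathrm{div}F_1}\le e^{N(\Psi_1(\theta)-c)} .$$

**Restoring $F_2$.** Averaging over $F_2$ increases $\epsilon$ by $O(1/L)$ and multiplies the integral by $e^{Nr_2(0)\theta^2/2+O(1)}$. Moreover $\Psi(\theta)-\Psi_1(\theta)\to\frac12r_2(0)\theta^2$ as $L\to\infty$. By Markov's inequality, for large $L$ and small $\epsilon$, w.h.p.,
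$$\int\phi_\epsilon(f)\,e^{\theta\,\mathrm{div}F}\le e^{N(\Psi(\theta)-c/2)} .$$
Use this bound in place of (S15) in the proof of Theorem 1(a). On a fixed neighbourhood of the maximiser of $\Omega+S$, the rate is at most $\Xi_{\rm tot}-c/4$. Outside that neighbourhood it is below $\Xi_{\rm tot}$ by strict concavity. ∎
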